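# Tight lower bounds for Newton line searches based on the KKT residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pei, Dong and Kong proposed a line search filter method for equality constrained optimization in which the norm of the Lagrangian gradient replaces the objective. We study the worst-case cost of this replacement. We use exact Hessians, a feasible starting point, one decoupled linear constraint, and objectives whose Hessians have spectrum in $[1,\kappa]$. Let $\Lambda$ be the Lipschitz constant of the Hessian times the initial residual. It is known that $O(1+\Lambda)$ damped Newton steps halve the residual. For a fixed, large $\kappa$, we construct problems of dimension $O(\Lambda)$ on which *every* choice of nonnegative step sizes that does not increase the Euclidean residual needs $\Omega(\Lambda)$ Newton steps. The bound extends to nonmonotone tests of fixed memory, with $\kappa$ depending on the memory. On the same problems, unit steps decrease the objective and halve the residual in $O(1)$ iterations. For deterministic Armijo backtracking on the squared residual, we find the exact value of $\kappa$ above which the worst case is linear in $\Lambda$, and two free variables then suffice. This value is $2+\sqrt3$ for the Armijo parameter $1/4$ and is always below $3+2\sqrt2$.

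**Keywords:** equality constrained optimization, line search, filter method, damped Newton method, lower complexity bound.

## 1. Introduction

A Newton-type method for constrained optimization needs a rule for deciding whether a trial point is better than the current one. One may consult the objective function, or only the residual of the Karush–Kuhn–Tucker (KKT) conditions. The second choice is attractive because it needs no objective values and measures the quantity used in the stopping test.

Fletcher and Leyffer [6] introduced filters, which compare points by objective value and constraint violation. Wächter and Biegler [17] developed the line search version. Ulbrich, Ulbrich and Vicente [16] built an interior-point filter from components of the optimality conditions. Pei, Dong and Kong [11] proposed a line search filter consisting of the constraint violation and the squared norm of the Lagrangian gradient, so that the objective is never evaluated. Residual tests are also used in the infeasible start Newton method of Boyd and Vandenberghe [2, Section 10.3] and in the Newton-MR method of Roosta et al. [13].

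The known guarantees for the two kinds of test are quite different. Suppose that $I\preceq\nabla^2f\preceq\kappa I$, that $\nabla^2f$ is $M$-Lipschitz, and that $\Lambda=M\|\nabla f(x_0)\|$. With a test on $f$, Newton's method converges at a linear rate independent of $\Lambda$; see [2, Section 9.5] and Karimireddy, Stich and Jaggi [8]. With a test on $\|\nabla f\|$, the analyses in [2] and by Polyak and Tremba [12] allow a damped phase of order $\Lambda$ iterations.

It has long been recognized that residual tests can force short steps when the Jacobian is ill conditioned. This motivates Deuflhard's natural level function [5]; see also Ascher and Osborne [1]. Mascarenhas [10] and Cartis, Gould and Toint [4] constructed examples of failure and of slow convergence of Newton's method outside the strongly convex class. Recently, Yudin and Gasnikov [18] proved a lower bound, linear in the analogue of $\Lambda$, for methods that move in the span of the observed Jacobian rows. Their example is one equation in many unknowns, and they discuss a related oracle bound of Shi and Wang. Oracle bounds cannot explain the gap above: for fixed $\kappa$, even the gradient method with a constant step halves the residual in $O(1)$ iterations.

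In this paper, we show that the gap is real and is caused by the acceptance test.

* **Arbitrary step sizes (Theorem 3.1).** For an absolute constant $\kappa$, there are problems of dimension $O(\Lambda)$ on which every sequence of nonnegative steps along Newton directions with nonincreasing residual needs $\Omega(\Lambda)$ iterations to halve it. Unit steps need $O(1)$. The same holds for the nonmonotone test of Grippo, Lampariello and Lucidi [7] applied to the residual, with $\kappa$ depending on the memory.
* **Backtracking (Theorem 4.1).** For the deterministic backtracking rules allowed in [11], the worst case is of order $\Lambda$ exactly when $\kappa$ exceeds an explicit threshold determined by the Armijo parameter. The lower bound holds with two free variables.

The main feature of the first result is that one problem defeats all step size rules at once. These include exact minimization of the residual, randomized rules, steps longer than one, and rules that know the whole function and plan ahead. To our knowledge, no such bound was known for a bounded condition number. The constant $\kappa$ in that result is large, and we do not compute it.

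The paper is organized as follows. Section 2 describes the method and recalls the upper bounds. Section 3 proves the lower bound for arbitrary step sizes. Section 4 determines the threshold for backtracking.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\|\cdot\|_\infty$ is the maximum norm. A variable used as a subscript on a function denotes a partial derivative.

## 2. The residual line search filter approach

Algorithm I of [11] minimizes an objective subject to $c(x)=0$. At each iterate it computes the sequential quadratic programming step and its multiplier $y_{k+1}$. We use the exact Hessian of the Lagrangian $L$, which satisfies the accuracy requirement (4) of [11]. The current point and the trial points are measured by

$$\theta=\|c\|,\qquad \omega=\tfrac12\|\nabla_xL(\cdot,y_{k+1})\|^2 .$$

Suppose that the constraints are linear and the starting point is feasible. Then $\theta=0$ at all trial points. The switching condition (8) of [11] always holds, the filter is never augmented, and restoration is never called. A step size $\alpha$ is accepted exactly when it reduces $\omega$ by at least the factor $1-2\eta\alpha$, where $\eta\in(0,\frac12)$ is the parameter $\eta_\omega$ of [11].

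Our lower bounds already hold for problems of the form

$$\underset{(x,t)\in\mathbb R^n\times\mathbb R}{\text{minimize}}\quad f(x)+\tfrac12t^2\qquad\text{subject to}\quad t=0, \tag{1}$$

started at $(x_0,0)$. Here all the multipliers $y_{k+1}$ vanish, the KKT residual is $\|\nabla f\|$, and the iteration is

$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_k=-H_k^{-1}g_k, \tag{2}$$

with $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. The method takes the following form.

**Algorithm R**

> **Given** $x_0$, $\eta\in(0,\frac12)$ and $0<\tau_1\le\tau_2<1$.
>
> **Loop** while $g_k\ne0$:
>
> 1. Compute $p_k$ from (2).
> 2. Try step sizes $\alpha_{k,0}=1$ and $\alpha_{k,l+1}\in[\tau_1\alpha_{k,l},\tau_2\alpha_{k,l}]$. Let $\alpha_k$ be the first one satisfying
> $$\|\nabla f(x_k+\alpha p_k)\|^2\le(1-2\eta\alpha)\|g_k\|^2. \tag{3}$$
> 3. Set $x_{k+1}=x_k+\alpha_kp_k$ and increase $k$.

The trial step sizes may be selected by any deterministic rule that uses the gradients at earlier trial points and the gradients and Hessians at the iterates. On problem (1), the filter method of [17] with exact Hessians is the same algorithm with (3) replaced by

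$$f(x_k+\alpha p_k)\le f(x_k)+\eta\alpha\, g_k^Tp_k. \tag{4}$$

**Assumptions S**

(S1) The function $f$ is twice continuously differentiable, and $I\preceq\nabla^2f(x)\preceq\kappa I$ for all $x\in\mathbb R^n$.

(S2) The Hessian is $M$-Lipschitz on $\mathbb R^n$, $g_0\neq0$, and $M\|g_0\|\le\Lambda$, where $\Lambda\ge1$.

We measure progress by the *halving time*

$$k_{1/2}=\inf\{k:\|g_k\|\le\tfrac12\|g_0\|\}.$$

Suppose that every $\alpha\in(0,\hat\alpha]$ passes (3) at every iterate, where $\hat\alpha\le1$. Then $\alpha_k\ge\tau_1\hat\alpha$ in Algorithm R, and hence

$$k_{1/2}\le\left\lceil\frac{\ln2}{\eta\tau_1\hat\alpha}\right\rceil. \tag{5}$$

The following bounds are standard [2, 12]. We include the proof for comparison with the later results.

**Lemma 2.1.** *Suppose Assumptions S hold. Then Algorithm R satisfies (5) with $\hat\alpha=1/(2\Lambda)$. If (4) is used in place of (3), then*

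$$\|g_k\|^2\le\kappa\,(1-2\eta\tau_1/\kappa^2)^k\|g_0\|^2 .$$

**Proof.** In Algorithm R we have $\|p_k\|\le\|g_k\|\le\|g_0\|$. For $\alpha\le1/(2\Lambda)$, Taylor's theorem gives

$$\|\nabla f(x_k+\alpha p_k)\|\le(1-\alpha+\tfrac12\Lambda\alpha^2)\|g_k\|\le(1-\tfrac34\alpha)\|g_k\|.$$

Since $(1-\frac34\alpha)^2\le1-\alpha$ for $\alpha\le\frac12$, condition (3) holds.

For the second claim, $\nabla^2f\preceq\kappa H_k$ shows that (4) holds for $\alpha\le1/\kappa$. Each iteration therefore reduces $f$ by at least $\eta\tau_1\|g_k\|^2/\kappa^2$. The claim follows from $2(f-\min f)\le\|\nabla f\|^2\le2\kappa(f-\min f)$. □

**Remark 2.1.** If the constraint is not decoupled, the method of [11] need not converge at all. Take $c(x)=x_2$ and the strongly convex objective

$$x_1^2-\pi^{-2}\cos(\pi x_1)+bx_1x_2+b^2x_2^2,\qquad b^2\ge\frac{2\eta}{1-2\eta}.$$

At $(1,0)$ the step is $(-2,0)$ and the new multiplier is $-b$. With this multiplier, $\nabla_xL$ equals $(2,2b)$ at $(1,0)$ and $(-2,0)$ at $(-1,0)$. The unit step is accepted, and by symmetry the iterates alternate between these two nonstationary points.

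Assumptions G and condition (4) of [11] hold here. Thus Theorem 3.2 of [11] fails as stated when trial points are measured with $y_{k+1}$, as they are in Section 2 and Lemma 3.2 of that paper. Decreases of $\omega$ cannot be summed when the multiplier changes. This defect does not arise for (1) and plays no part below.

## 3. A lower bound for arbitrary step sizes

Fix an integer $m\ge1$. We call a sequence (2) *$m$-admissible* if, for every $k$,

$$\alpha_k\ge0\qquad\text{and}\qquad\|g_{k+1}\|\le\max\{\|g_j\|:\ \max(0,k-m+1)\le j\le k\}. \tag{6}$$

For $m=1$ the second condition says only that the residual does not increase.

The example is built around a curve that keeps turning into new coordinates. This recalls the chain functions used for oracle lower bounds [3], although nothing is hidden from the algorithm here. Newton directions will be nearly tangent to the curve. Along each of them, one partial derivative exceeds its linearization by a multiple of $\min\{s^2,s\}$ after a step of length $s$. A fixed linear change of variables magnifies this excess, so that only short steps pass (6). The errors made by short steps are spread over different coordinates, and the iterates cannot leave a neighbourhood of the curve.

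The size of the example is governed by an integer $N\ge1$. In this section $C$ denotes a positive constant that may change from line to line. Constants may depend on parameters fixed earlier, but never on $N$ or on parameters fixed later.

Choose a smooth function $\beta$ that equals $0$ on $(-\infty,0]$, equals $\pi/2$ on $[1,\infty)$, and has $\beta'>0$ on $(0,1)$. For $\varepsilon\in(0,1]$ define

$$q(t)=\sin\beta(t)\cos\beta(t-1),\qquad b(t)=\int_{-\infty}^tq,\qquad\lambda(t)=1+\varepsilon q'(t).$$

Then $0\le q\le1$ and $0\le b\le2$. Moreover, $q>0$ exactly on $(0,2)$, and $q'>0$ on $(0,1)$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and equal to $0$ outside $[-2,2]$. For $T\ge10$ define

$$\psi(u)=\bigl(1-\chi(u/T)\bigr)u^2,\qquad
\phi(t,u)=\tfrac12\chi(u/T)\,\lambda(t)\bigl(u-b(t)\bigr)^2+\tfrac12\psi(u). \tag{7}$$

Each derivative of $\phi$ or $\psi$ of order at least two is bounded. The function $\phi_t$ has compact support and vanishes, with all its derivatives, for $t\notin(0,2)$. We shall often use the fact that, for given $w$, at most four indices $a\in\frac12\mathbb Z$ satisfy $w-a\in(0,2)$.

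The first lemma supplies the sign on which the construction depends.

**Lemma 3.1.** *For every sufficiently small $\varepsilon>0$ there is $c_1>0$ such that, for all $T\ge10$, $w\in\mathbb R$ and $s\ge0$,*

$$G(w,s):=\sum_{a\in\frac12\mathbb Z}\phi_t\bigl(w+s-a,\ b(w-a)+sq(w-a)\bigr)\ge c_1\min\{s^2,1\}.$$

**Proof.** A term can be nonzero only if $0<w+s-a<2$. In that case $w-a\le0$ or $s<2$. So the second argument lies in $[0,4]$, where the cutoff equals one. Put

$$\Delta_a=b(w+s-a)-b(w-a)-sq(w-a).$$

Differentiating (7) gives $G=G_0+\varepsilon G_1$, where

$$G_0=\sum_aq(w+s-a)\Delta_a,\qquad
G_1=\sum_a\Bigl[(qq')(w+s-a)\Delta_a+\tfrac12q''(w+s-a)\Delta_a^2\Bigr].$$

Both functions are smooth, periodic in $w$, and independent of $\varepsilon$ and $T$. The function $G_1$ is bounded, because $|\Delta_a|\le4$ in its nonzero terms.

We first show that $G_0>0$ for $s>0$. With $\Gamma(t',t)=\sum_aq(t'-a)q(t-a)$, we have

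$$G_0(w,s)=\int_0^s\bigl[\Gamma(w+s,w+s')-\Gamma(w+s,w)\bigr]\,ds'. \tag{8}$$

Split the sum defining $\Gamma$ over the cosets $\mathbb Z$ and $\frac12+\mathbb Z$. In either coset, take the index $a$ with $\tau':=t'-a\in[0,1)$, and put $\tau=t-a$. For $t\le t'$, this coset contributes

$$\begin{cases}
0,&\tau\le-1,\\
\cos\beta(\tau')\sin\beta(\tau+1),&-1\le\tau\le0,\\
\cos\bigl(\beta(\tau')-\beta(\tau)\bigr),&0\le\tau\le\tau'.
\end{cases}$$

This is nondecreasing in $\tau$ and equals $1$ at $\tau=\tau'$. For at least one coset $\tau'>0$, and its contribution is then less than $1$ for all $\tau<\tau'$. Hence the continuous integrand in (8) is nonnegative, and it is positive at $s'=s$. This proves $G_0>0$.

For $s\ge2$ we have $G_0=\sum_a(qb)(w+s-a)$, a positive continuous periodic function of $w+s$. Together with compactness, this gives

$$\inf\{G_0(w,s):w\in\mathbb R,\ s\ge s_1\}>0\quad\text{for every }s_1>0. \tag{9}$$

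Next, Taylor expansion gives, uniformly in $w$ as $s\to0$,

$$G_1(w,s)=\tfrac12s^2\sum_aq(w-a)\,q'(w-a)^2+O(s^3).$$

The sum is continuous and periodic. It is positive because $w-a\in(0,1)$ for some $a$. Thus $G_1\ge s^2/C$ on some interval $[0,s_1]$, and there $G\ge\varepsilon s^2/C$. For $s\ge s_1$ it suffices that $\varepsilon\sup|G_1|$ be at most half of the infimum in (9). □

From (7),

$$\phi-\tfrac12u^2=\chi(u/T)\bigl(\tfrac12\varepsilon q'u^2-\lambda bu+\tfrac12\lambda b^2\bigr).$$

Hence $|\phi_{uu}-1|\le C(\varepsilon+1/T)$, with $C$ independent of $\varepsilon$ and $T$. We now fix $\varepsilon$ and $T$ so that Lemma 3.1 applies and $|\phi_{uu}-1|\le\frac1{40}$. In particular, $|\lambda-1|\le\frac1{40}$.

Let $J=\frac12\mathbb Z\cap[-2,2N]$, so that $|J|=4N+5$. For $w\in\mathbb R$ and $u\in\mathbb R^J$ define

$$\Phi^0(w,u)=\sum_{a\in J}\phi(w-a,u_a),\qquad r(u)=\Bigl(1+\sum_{a\in J}\psi(u_a)\Bigr)^{1/2},$$

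$$h(w,u)=\sum_{a\in J}\psi(u_a)\,\frac{w-a}{\sqrt{(w-a)^2+r(u)^2}}.$$

The purpose of $h$ is to exclude long steps. It vanishes when $\|u\|_\infty\le T$, and

$$h_w(w,u)=\sum_{a\in J}\frac{\psi(u_a)\,r(u)^2}{\bigl((w-a)^2+r(u)^2\bigr)^{3/2}}\ge0. \tag{10}$$

**Lemma 3.2.** *The second and third derivatives of $\Phi^0$ and $h$ are bounded in operator norm on $\mathbb R\times\mathbb R^J$, uniformly in $N$.*

**Proof.** By polarization, it suffices to bound derivatives along a line traversed with unit speed. We denote these by dots.

In the $j$th derivative of $\Phi^0$, $j=2,3$, the terms with no derivative in the first argument of $\phi$ contribute at most $C\sum_a|\dot u_a|^j\le C$. The remaining terms are bounded and involve at most four indices.

For $h$, write $\psi_a=\psi(u_a)$. Since $\psi\ge0$ and $\psi''$ is bounded, we have $(\psi')^2\le C\psi$. Using the Cauchy–Schwarz inequality, we obtain

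$$\sum_a\psi_a\le r^2,\qquad\sum_a|\dot\psi_a|\le Cr,\qquad\sum_a\bigl(|\ddot\psi_a|+|\dddot\psi_a|\bigr)\le C.$$

Differentiate $r^2=1+\sum_a\psi_a$ three times and use $r\ge1$. This gives $|\dot r|\le C$ and $|\ddot r|+|\dddot r|\le C/r$.

The function $\vartheta(t,r)=t/\sqrt{t^2+r^2}$ is homogeneous of degree zero and smooth away from the origin. Its derivatives of order $j\le3$ are therefore bounded by $Cr^{-j}$. For $\vartheta_a=\vartheta(w-a,r(u))$, the chain rule yields

$$|\vartheta_a|\le1,\qquad|\dot\vartheta_a|\le C/r,\qquad|\ddot\vartheta_a|+|\dddot\vartheta_a|\le C/r^2.$$

Leibniz' rule applied to $h=\sum_a\psi_a\vartheta_a$ now gives $|\ddot h|+|\dddot h|\le C$. □

Fix $\delta>0$, independent of $N$, with $\delta\|\nabla^2h\|\le\frac1{40}$. Set

$$\Phi=\Phi^0+\delta h,\qquad\gamma(w)=\bigl(b(w-a)\bigr)_{a\in J}.$$

Then $\|\nabla^2_{uu}\Phi-I\|\le\frac1{20}$. The next lemma treats steps of every length along rays nearly tangent to the curve $(w,\gamma(w))$. The starting point needs to be close to the curve only in the maximum norm.

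**Lemma 3.3.** *There are constants $S\ge1$, $\rho\in(0,1]$ and $c_2>0$ with the following property. Let $N\ge S$, $0\le w\le N$, and*

$$\|u-\gamma(w)\|_\infty\le\rho,\qquad\|v-\gamma'(w)\|\le\rho.$$

*Then, for all $s\ge0$,*

$$D:=\Phi_w(w+s,u+sv)-\Phi_w(w,u)-s\,\nabla\Phi_w(w,u)^T(1,v)\ge c_2\min\{s^2,s\}. \tag{11}$$

**Proof.** We have $\|u\|_\infty\le3$ and $\|v\|\le3$. In particular, $h$ vanishes near $(w,u)$. Let $\nu=\Phi^0_w$, and let $D^0$ be the expression defining $D$ with $\nu$ in place of $\Phi_w$. Then

$$D=D^0+\delta h_w(w+s,u+sv). \tag{12}$$

The function $\nu$ vanishes on the curve, so $\nabla\nu(w,\gamma(w))^T(1,\gamma'(w))=0$. At most four indices contribute to $\nu$ and its derivatives at a given $w$. Therefore $|\nu|\le C$ everywhere, and $|\nabla\nu(w,u)^T(1,v)|\le C\rho$. It follows that

$$D^0\ge-C-C\rho s. \tag{13}$$

*Case 1 (long steps).* Choose $a\in J$ with $\frac12\le w-a\le1$. Put $q_0=q(\frac12)>0$ and require $\rho\le q_0/2$. Then $v_a\ge q_0/2$. For $s$ larger than a constant independent of $\rho$, we have

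$$u_a+sv_a\ge\max\{2T,\ q_0s/4\},\qquad\text{so that}\qquad\psi(u_a+sv_a)\ge q_0^2s^2/16.$$

Both $\psi$ and $\psi'$ vanish at every coordinate of $u$, and $\psi''$ is bounded. Hence $r(u+sv)^2\le1+Cs^2\|v\|^2$. For these $s$ we thus have $s/C\le r(u+sv)\le Cs$ and $|w+s-a|\le2s$. Keeping only the term $a$ in (10) gives $h_w(w+s,u+sv)\ge c_3s$ for a constant $c_3>0$.

By (12) and (13), we can fix $S\ge1$ such that $D\ge\frac12\delta c_3s$ for all $s\ge S$ and all sufficiently small $\rho$.

*Case 2 ($0\le s\le S$).* By (10) and (12),

$$D\ge D^0=\int_0^s(s-s')\sum_{a\in J}\bigl(\phi_{ttt}+2v_a\phi_{ttu}+v_a^2\phi_{tuu}\bigr)(w+s'-a,\ u_a+s'v_a)\,ds'.$$

For each $s'$, at most four indices can contribute, and they are determined by $w+s'$. Replacing $(u,v)$ by $(\gamma(w),\gamma'(w))$ therefore changes the sum by at most $C(1+S)\rho$.

This replacement turns $D^0$ into $G(w,s)$. Indeed, $\nu$ and its tangential derivative vanish on the curve, and $0\le w+s\le2N$ ensures that every index contributing to $G(w,s)$ belongs to $J$. Lemma 3.1 gives

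$$D\ge\bigl(c_1/S^2-C(1+S)\rho\bigr)s^2.$$

Decreasing $\rho$ once more completes the proof. □

We add a scalar variable $z$, write $\xi=(z,w,u)$, and define

$$F(\xi)=\tfrac K2(z-2N)^2+\tfrac K2(w-2N)^2+\Phi(w,u),\qquad P=\operatorname{diag}(K,K,I).$$

**Lemma 3.4.** *There are constants $K\ge6$ and $\rho_1\in(0,\rho]$ such that*

$$\tfrac9{10}P\preceq\nabla^2F(\xi)\preceq\tfrac{11}{10}P\qquad\text{for all }\xi. \tag{14}$$

*Moreover, if $0\le w\le N$ and $\|u-\gamma(w)\|_\infty\le\rho_1$, then the Newton direction $(p^z,p^w,p^u)$ of $F$ at $\xi$ satisfies*

$$p^w\ge N/2,\qquad\|p^u/p^w-\gamma'(w)\|\le\rho. \tag{15}$$

**Proof.** Consider $P^{-1/2}\nabla^2F\,P^{-1/2}-I$. Its $z$ row is zero. By Lemma 3.2, its $ww$ entry has modulus at most $C/K$ and its $wu$ block has norm at most $C/\sqrt K$. Its $uu$ block has norm at most $\frac1{20}$. Thus (14) holds for large $K$.

Put $e=u-\gamma(w)$ and suppose that $\|e\|_\infty\le1$. Near this point,

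$$F_{u_a}=\lambda(w-a)\bigl(u_a-b(w-a)\bigr). \tag{16}$$

With $q,\lambda,\lambda'$ evaluated at $w-a$, row $a$ of the Newton system gives

$$p^u_a=\bigl(q-\lambda'e_a/\lambda\bigr)p^w-e_a. \tag{17}$$

The $w$ row is

$$(K+\Phi_{ww})p^w+\sum_a\Phi_{wu_a}p^u_a=K(2N-w)-\Phi_w.$$

The sum has at most four nonzero terms, and $|\Phi_w|\le C$ here. Substituting (17), we obtain

$$(K+\zeta_1)p^w=K(2N-w)+\zeta_2,$$

where $|\zeta_1|,|\zeta_2|\le C$ independently of $K$. For $K\ge3C$ it follows that $p^w\ge\frac34(N-\frac13)\ge N/2$.

Finally, $\lambda'(w-a)\ne0$ for at most four indices. So (17) gives

$$\|p^u/p^w-\gamma'(w)\|\le C\|e\|_\infty+\frac{2\sqrt{4N+5}}N\|e\|_\infty\le(C+6)\|e\|_\infty.$$

We take $\rho_1=\rho/(C+6)$. □

For a constant $B\ge1$, to be chosen next, define

$$W=\begin{pmatrix}-1-B&B&0\\-1&1&0\\0&0&I\end{pmatrix},\qquad f(x)=F(W^Tx),\qquad W^Tx_0=\xi_0:=(0,0,\gamma(0)). \tag{18}$$

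The matrix $W$ has determinant $-1$. By affine invariance, $\xi_k=(z_k,w_k,u_k)=W^Tx_k$ is a damped Newton sequence for $F$ with the same step sizes. Writing $d_k=F_w(\xi_k)-F_z(\xi_k)$, we have

$$g_k=W\nabla F(\xi_k)=\bigl(-F_z(\xi_k)+Bd_k,\ \ d_k,\ \ \nabla_uF(\xi_k)\bigr). \tag{19}$$

In particular, $d_0=0$ and $g_0=(2KN,0,0)$.

**Lemma 3.5.** *For each $m\ge1$ there is $B\ge1$ such that, for all $N\ge S$, every $m$-admissible sequence for (18) satisfies*

$$\|g_{k+1}\|\ge\|g_k\|-1/m\qquad(0\le k<N).$$

**Proof.** We use a constant $s_*\in(0,\frac14]$, which is fixed together with $B$ at the end of the proof. Let $s_j=w_{j+1}-w_j$. We prove by induction on $k\le N$ that

$$0\le s_j\le s_*,\qquad\alpha_j\le2s_j/N,\qquad\|g_{j+1}\|\ge\|g_j\|-1/m\qquad(j<k), \tag{20}$$

$$d_j\ge0,\qquad\|u_j-\gamma(w_j)\|_\infty\le\rho_1\qquad(j\le k). \tag{21}$$

These statements hold for $k=0$. Assume them for some $k<N$. From (6) and (20),

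$$\|g_k\|\le2KN,\qquad\|g_{k+1}\|\le\|g_k\|+1. \tag{22}$$

*Step 1 (the residual at the new point).* Since $0\le w_k\le N$, Lemma 3.4 applies. Hence $s_k=\alpha_kp^w\ge0$ and $\alpha_k\le2s_k/N$. The displacement in $(w,u)$ is $s_k(1,v)$, where $v=p^u/p^w$. The Newton equation gives

$$\nabla F(\xi_{k+1})=(1-\alpha_k)\nabla F(\xi_k)+(0,D_k,E_k), \tag{23}$$

where $(D_k,E_k)$ is the error of the linearization of $\nabla\Phi$ over this step. Lemma 3.3 gives $D_k\ge c_2\min\{s_k^2,s_k\}$. The bound on $\nabla^2\Phi$ gives $\|E_k\|\le Cs_k$. Multiplying (23) by $W$, we find

$$g_{k+1}=(1-\alpha_k)g_k+(BD_k,D_k,E_k). \tag{24}$$

By (20), we have $\sum_{j<k}\alpha_j\le2s_*\le\frac12$, and therefore

$$-F_z(\xi_k)=2KN\prod_{j<k}(1-\alpha_j)\ge KN.$$

By (16) and (21), $\|\nabla_uF(\xi_k)\|\le2\sqrt{4N+5}\le KN$. Since $d_k\ge0$ and $B\ge1$, the first component in (19) is at least $\max\{d_k,\|\nabla_uF(\xi_k)\|\}$. It is thus at least $\frac12\|g_k\|$.

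Take the inner product of (24) with $g_k/\|g_k\|$. Using $d_kD_k\ge0$ and $\alpha_k\|g_k\|\le4Ks_k$, we obtain

$$\|g_{k+1}\|\ge\|g_k\|+\tfrac12Bc_2\min\{s_k^2,s_k\}-C_1s_k. \tag{25}$$

The constant $C_1$ is independent of $B$, $s_*$ and $m$. No upper bound on the size of the step has been assumed so far.

*Step 2 (the step is short).* We require

$$C_1s_*\le1/m,\qquad\tfrac12Bc_2s_*\ge C_1+1/s_*. \tag{26}$$

If $s_k>s_*$, then $\min\{s_k^2,s_k\}\ge s_*s_k$. In that case (25) gives $\|g_{k+1}\|\ge\|g_k\|+s_k/s_*$, which contradicts (22). Hence $s_k\le s_*$, and (25) proves (20) for $j=k$. Since now $\alpha_k\le1$, we also have $d_{k+1}=(1-\alpha_k)d_k+D_k\ge0$.

*Step 3 (the new point is close to the curve).* On each segment $[\xi_j,\xi_{j+1}]$ with $j\le k$, we have $\|u\|_\infty\le3+3s_*<T$. So (16) is valid on all these segments.

Fix $a\in J$. The component $(E_j)_a$ is the linearization error of (16), and hence $|(E_j)_a|\le Cs_j^2$. It is zero if $[w_j,w_{j+1}]$ does not meet $(a,a+2)$, because (16) is then affine along the segment.

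The intervals $[w_j,w_{j+1}]$ are consecutive and have length at most $s_*$. Those meeting $(a,a+2)$ therefore have total length at most $2+2s_*\le3$. Since $F_{u_a}(\xi_0)=0$ and $0\le\alpha_j\le1$, relation (23) gives

$$|F_{u_a}(\xi_{k+1})|\le\sum_{j\le k}|(E_j)_a|\le3Cs_*.$$

By (16), $\|u_{k+1}-\gamma(w_{k+1})\|_\infty\le C_2s_*$, with $C_2$ independent of $B$, $s_*$ and $m$. This proves (21) for $j=k+1$, provided that $C_2s_*\le\rho_1$.

All the requirements are met by taking $s_*=\min\{\frac14,\ 1/(mC_1),\ \rho_1/C_2\}$ and then taking $B\ge1$ large enough for (26). □

We can now prove the main result.

**Theorem 3.1.** *For each integer $m\ge1$ there are constants $\kappa_m$ and $A_m$ with the following property. For every integer $N\ge S$ there are a $C^\infty$ function $f$ on $\mathbb R^{4N+7}$ and a point $x_0$ that satisfy Assumptions S with $\kappa=\kappa_m$ and $\Lambda=A_mN$, and for which:*

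*(i) Every $m$-admissible sequence has $k_{1/2}>N=\Lambda/A_m$.*

*(ii) For $\eta\le\frac13$, the unit step passes the objective test (4) at every point. The sequence with unit steps satisfies*

$$\|g_k\|\le\sqrt{\kappa_m}\,(2/9)^k\|g_0\|.$$

**Proof.** Take (18) with $B$ from Lemma 3.5. For $k\le N$,

$$\|g_k\|\ge2KN-N>\tfrac12\|g_0\|,$$

which proves (i).

Put $\bar P=WPW^T$. Its eigenvalues are $1$ and those of a positive definite $2\times2$ matrix independent of $N$. By (14),

$$\tfrac9{10}\bar P\preceq\nabla^2f\preceq\tfrac{11}{10}\bar P. \tag{27}$$

Let $\mu=\frac9{10}\lambda_{\min}(\bar P)$ and $\kappa_m=\frac{11}{10}\lambda_{\max}(\bar P)/\mu$. By Lemma 3.2, $\nabla^2f$ has a Lipschitz constant $M'$ independent of $N$. Dividing $f$ by $\mu$ changes neither the Newton directions nor the tests. After this division, Assumptions S hold with $A_m=\max\{1,\,2KM'/\mu^2\}$.

To prove (ii), consider a unit step, and let $\bar H$ be the average Hessian along it. Then $g_{k+1}=(H_k-\bar H)H_k^{-1}g_k$. From (27),

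$$\|\bar P^{-1/2}g_{k+1}\|\le\tfrac2{10}\cdot\tfrac{10}9\,\|\bar P^{-1/2}g_k\|.$$

This gives the stated rate, since the condition number of $\bar P$ is at most $\kappa_m$. Moreover, (27) implies $\nabla^2f\preceq\frac{11}9H_k$ everywhere. Hence

$$f(x_k+p_k)-f(x_k)\le g_k^Tp_k+\tfrac{11}{18}p_k^TH_kp_k=\tfrac7{18}g_k^Tp_k,$$

which implies (4) for $\eta\le\frac13$. □

Combining Theorem 3.1 with Lemma 2.1 determines the worst case over all dimensions. For every $\kappa\ge\kappa_1$, the worst-case halving time of the *best* sequence with nonincreasing residual is $\Theta(\Lambda)$ as $\Lambda\to\infty$, and ordinary backtracking attains this order. Besides Algorithm R, the lower bound covers the Euclidean versions of the residual-decreasing damped methods of [12] and Newton-MR [13] with exact solves. It also covers the primal-dual method of [2, Section 10.3], applied to (1) with initial multiplier zero.

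## 4. The sharp threshold for backtracking

For Algorithm R itself, neither a high dimension nor a large condition number is needed. Define the continuous, strictly decreasing function

$$\sigma(\kappa)=\begin{cases}1/\kappa,&1\le\kappa\le3,\\[2pt](6-\kappa-1/\kappa)/8,&\kappa\ge3.\end{cases}$$

The equation $\sigma(\kappa)=\eta$ has the solution

$$\kappa_*(\eta)=\begin{cases}3-4\eta+\sqrt{(3-4\eta)^2-1},&0<\eta\le\frac13,\\[2pt]1/\eta,&\frac13\le\eta<\frac12.\end{cases} \tag{28}$$

The first lemma is a case of Strang's bound for symmetrized products of matrices [14]. We give a short proof.

**Lemma 4.1.** *Let $Q$ and $H$ be symmetric with spectra in $[1,\kappa]$, and let $\|e\|=1$. Then $e^TQH^{-1}e\ge\sigma(\kappa)$. Equality is attained in dimension two.*

**Proof.** We may assume $\kappa>1$. Put $\kappa_\pm=(\kappa\pm1)/2$. Both $Q$ and $\kappa H^{-1}$ have spectra in $[1,\kappa]$, so

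$$Qe=\kappa_+e+\kappa_-a,\qquad\kappa H^{-1}e=\kappa_+e+\kappa_-a',\qquad\|a\|,\|a'\|\le1.$$

With $t=\|a+a'\|\in[0,2]$, we have $a^Ta'\ge t^2/2-1$. Hence

$$\kappa\,e^TQH^{-1}e\ge\kappa_+^2-\kappa_+\kappa_-t+\kappa_-^2(t^2/2-1).$$

The right-hand side is smallest at $t=\min\{2,\kappa_+/\kappa_-\}$, where it equals $\kappa\sigma(\kappa)$.

For equality, use this $t$ and take $e=(1,0)$ and $a,a'=(-t/2,\pm\sqrt{1-t^2/4})$. Set $Q=\kappa_+I+\kappa_-U$ and $\kappa H^{-1}=\kappa_+I+\kappa_-U'$, where $U$ and $U'$ are the reflections taking $e$ to $a$ and $a'$. □

For the lower bound we prescribe a run of the algorithm and then interpolate it, as in [4, 10]. Disjoint local corrections to a quadratic are used for this purpose in [9], and quadratic forms varying on a logarithmic scale appear in [15, Example 2.9]. Here the directions are made to alternate, so that no rejected trial point meets a correction.

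**Lemma 4.2.** *Let $\kappa>\kappa_*(\eta)$. There is $c_4>0$, depending only on $\kappa,\eta,\tau_1,\tau_2$, with the following property. For every deterministic rule for the trial step sizes and all sufficiently large $\Lambda$, there are $f\in C^\infty(\mathbb R^2)$ and $x_0$ satisfying Assumptions S for which Algorithm R has $k_{1/2}\ge c_4\Lambda$.*

**Proof.** All constants in this proof depend only on $\kappa,\eta,\tau_1,\tau_2$.

*Step 1 (two directions).* Let $\mathcal U$ be the open convex set of symmetric $2\times2$ matrices with spectrum in $(1,\kappa)$. Since $\sigma(\kappa)<\eta$, Lemma 4.1 and continuity give $Q,H\in\mathcal U$ and a unit vector $e$ with $e^TQH^{-1}e<\eta$. This quantity equals $1$ when $H=Q$, so it equals $\eta$ for some $H\in\mathcal U$.

The set $\{H^{-1}e:H\in\mathcal U\}$ is open, being the image of an open set of symmetric matrices under a surjective linear map. It meets the line $\{v:e^TQv=\eta\}$, which does not contain the origin. Hence there are $H^0,H^1\in\mathcal U$ for which the vectors $v^i=-(H^i)^{-1}e$ are linearly independent and satisfy $e^TQv^i=-\eta$.

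For $i\in\{0,1\}$, put $y=Q(H^i)^{-1}g$ and consider the equation

$$\bar\alpha\mu^2\|y\|^2-2\mu\,g^Ty+2\eta\|g\|^2=0.$$

At $(g,\bar\alpha)=(e,0)$ it has the simple root $\mu=1$. The implicit function theorem gives a continuous root $\mu^i(g,\bar\alpha)$ nearby. For $p=-\mu^i(g,\bar\alpha)(H^i)^{-1}g$ and every $\alpha$,

$$\|g+\alpha Qp\|^2-(1-2\eta\alpha)\|g\|^2=\alpha(\alpha-\bar\alpha)\|Qp\|^2. \tag{29}$$

*Step 2 (a prescribed run).* Let $\bar\alpha\in(0,1)$ be small, and run Algorithm R from $x_0=Q^{-1}e$ with the following data. Supply the gradient $Qx$ at every point $x$. At $x_k$, supply the Hessian

$$H_k=H^i/\mu^i(Qx_k,\bar\alpha),\qquad i=k\bmod2.$$

By (29), a trial step size is accepted exactly when it is at most $\bar\alpha$. Therefore

$$\tau_1\bar\alpha<\alpha_k\le\bar\alpha. \tag{30}$$

Fix a small $\epsilon>0$, independent of $\bar\alpha$, to be restricted below. There is $\epsilon'\in(0,\frac12)$ such that $\|g_k-e\|\le\epsilon'$ and $\bar\alpha\le\epsilon'$ imply

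$$\|H_k-H^i\|\le\epsilon,\qquad\|p_k-v^i\|\le\epsilon. \tag{31}$$

While these bounds hold, a step changes $g_k$ by at most $C\bar\alpha$. So there is a constant $c_5>0$ such that the run is defined and (31) holds for all $k\le N:=\lfloor c_5/\bar\alpha\rfloor$. For these $k$ we have $\|g_k\|>\frac12$.

*Step 3 (separation).* Let $\ell$ be the linear form with $\ell(v^0)=\ell(v^1)=1$, and let $\Delta=|\det(v^0,v^1)|$. For small $\epsilon$, (31) has the following consequences.

* We have $\ell(p_k)\ge\frac12$.
* If $j-k$ is even, then $|\det(p_k,p_j)|\le\tau_1\Delta/4$.
* If $j-k$ is odd, then $|\det(p_k,p_j)|\ge\Delta/2$, and the sign of the determinant depends only on $k$.

In particular, $\ell(x_{k+1})-\ell(x_k)\ge\tau_1\bar\alpha/2$.

Let $x'=x_k+\alpha p_k$ be a rejected trial point with $k<N$. Then $\alpha\ge\alpha_k/\tau_2$. For $j\le k+1$,

$$\ell(x'-x_j)\ge\ell(x'-x_{k+1})\ge\tfrac12(\tau_2^{-1}-1)\tau_1\bar\alpha.$$

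For $k+2\le j\le N$,

$$|\det(p_k,x_j-x')|=\Bigl|\sum_{l=k+1}^{j-1}\alpha_l\det(p_k,p_l)\Bigr|\ge\tfrac14\tau_1\bar\alpha\Delta.$$

Indeed, the sum has at least one term with $l-k$ odd, and at least as many such terms as terms with $l-k$ even. By (30), the former have a common sign and modulus at least $\tau_1\bar\alpha\Delta/2$. The latter have modulus at most $\tau_1\bar\alpha\Delta/4$.

Consequently, there is a constant $c_6>0$ such that the closed balls of radius $r_0=c_6\bar\alpha$ around $x_0,\dots,x_N$ are disjoint. They can also be taken to contain no rejected trial point of the first $N$ iterations.

*Step 4 (interpolation).* Let $\zeta_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $R\ge1$ put $\zeta(y)=\zeta_0(R^{-1}\ln\|y\|)$, with $\zeta(0)=1$. This function is smooth, equals $1$ near the origin, and is supported in the unit ball. It satisfies

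$$\|y\|\,\|\nabla\zeta(y)\|+\|y\|^2\|\nabla^2\zeta(y)\|\le C/R.$$

Define

$$f(x)=\tfrac12x^TQx+\tfrac12\sum_{k=0}^N\zeta\Bigl(\frac{x-x_k}{r_0}\Bigr)(x-x_k)^T(H_k-Q)(x-x_k).$$

In the $k$th ball, $\nabla^2f$ is within $C/R$ of $(1-\zeta)Q+\zeta H_k$. By (31), it is therefore within $\epsilon+C/R$ of the convex hull of $Q,H^0,H^1$, which is a compact subset of $\mathcal U$. For small $\epsilon$ and a fixed large $R$, (S1) follows. By scaling and disjointness of the supports, the third derivatives of $f$ are bounded by $C_3/\bar\alpha$ for a constant $C_3$.

At the iterates, $\nabla f(x_k)=Qx_k$ and $\nabla^2f(x_k)=H_k$. At the rejected trial points, $\nabla f(x')=Qx'$. Hence the first $N$ iterations on $f$ coincide with the prescribed run. Since $\|g_0\|=1$, the choice $\bar\alpha=C_3/\Lambda$ gives (S2) and $k_{1/2}\ge N+1\ge c_5\Lambda/C_3$. □

**Theorem 4.1.** *Fix $\kappa,\eta,\tau_1,\tau_2$ and a deterministic rule for the trial step sizes. As $\Lambda\to\infty$, the worst-case halving time of Algorithm R under Assumptions S is:*

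*(i) $O(1)$, if $\kappa<\kappa_*(\eta)$;*

*(ii) $O(\sqrt\Lambda)$, if $\kappa=\kappa_*(\eta)$;*

*(iii) $\Theta(\Lambda)$, if $\kappa>\kappa_*(\eta)$.*

*The upper bounds are uniform in $n$, and the lower bound in (iii) holds for $n=2$.*

**Proof.** Part (iii) follows from Lemmas 2.1 and 4.2. For the other parts, put

$$e=g_k/\|g_k\|,\qquad a(t)=e^T\nabla^2f(x_k+tp_k)H_k^{-1}e.$$

Integrating the Hessian along the step gives

$$\frac{\|\nabla f(x_k+\alpha p_k)\|^2}{\|g_k\|^2}\le1-2\int_0^\alpha a(t)\,dt+\kappa^2\alpha^2, \tag{32}$$

and $a(t)\ge\sigma(\kappa)$ by Lemma 4.1.

In case (i) we have $\sigma(\kappa)>\eta$. So (3) holds for $\alpha\le\min\{1,\ 2(\sigma(\kappa)-\eta)/\kappa^2\}$, and (5) proves the claim.

In case (ii) we have $a(t)\ge\eta$ for all $t$. Moreover, (S2) and $\|p_k\|\le\|g_0\|$ give $a(t)\ge1-\Lambda t$. Thus $a(t)\ge\eta+\frac14$ for $0\le t\le1/(4\Lambda)$, and the right-hand side of (32) is at most

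$$1-2\eta\alpha-\tfrac12\min\{\alpha,\ 1/(4\Lambda)\}+\kappa^2\alpha^2.$$

Hence (3) holds for $\alpha\le1/(3\kappa^2\sqrt\Lambda)$, and (5) applies again. □

The experiments in [11] use $\eta=\frac14$, for which (28) gives $\kappa_*=2+\sqrt3\approx3.73$. Lowering $\eta$ helps little, since $\kappa_*(\eta)<3+2\sqrt2\approx5.83$ for every $\eta\in(0,\frac12)$.

## 5. Conclusion

We have shown that replacing the objective by the KKT residual in a Newton line search can raise the halving time from $O(1)$ to $\Theta(\Lambda)$ on strongly convex problems with a fixed condition number. For deterministic backtracking on problem (1), the linear order occurs exactly when $\kappa>\kappa_*(\eta)$. For a larger fixed condition number and dimension $O(\Lambda)$, no nonnegative step sizes avoid it while keeping the Euclidean residual monotone, or nonmonotone with a given finite memory.

These bounds concern the acceptance test and the Newton directions. They do not apply to all methods that avoid objective values. Three questions remain open: the smallest condition number for which Theorem 3.1(i) holds, whether such a bound holds in a fixed dimension, and the exact order at $\kappa=\kappa_*(\eta)$.
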